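# How Long Does Pruning during Training Take to Work? An Exponential Delay for Small-Step TopK Training

Claude

*Autonomous unpublished manuscript*

## Abstract

TopK pruning during training allows deleted weights to grow back. Ren et al. (2026) state that it lets two-layer ReLU convolutional networks generalize at low signal-to-noise ratio within polynomially many steps. We determine the actual time in their model when pruning follows every step and the step is small relative to the initialization. We take $K$ to be a fractional power of the dimension $d$, with sample size $n$ and width between $\log^2 d$ and $d^{o(1)}$. For $\mathcal T$ classes, initialization scale $\sigma_0$ and noise level $\sigma_p$, the time is governed by

$$\kappa=\sigma_0\sigma_pK\sqrt{\frac{\mathcal T\log(d/K)}{2n\log K}}.$$

If $\kappa\to\infty$, the network fits its training set on a time scale $T_0$ but has exactly chance accuracy for $T_0e^{(1-o(1))\kappa}$ steps. The exponent is exact: if the signal strength lies polynomially between $\sigma_p\sqrt K$ and $\sigma_pK$, and $\mathrm{ReLU}'(0)>0$, the test loss becomes small within $T_0e^{(1+o(1))\kappa}$ steps. The hypotheses of Ren et al. allow $\kappa$ to be a power of $d$, so their guarantee needs a further restriction. We also give an example in which heavy pruning and dense training both succeed in polynomial time, while moderate pruning does not.

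## 1. Introduction

A fixed random mask can remove every weight that carries the signal, leaving a network that can only memorize noise (Yang et al., 2025). Pruning during training appears to avoid this problem. Every weight receives a gradient, so a useful weight that was removed can return.

The closest work to ours is Ren et al. (2026). They consider a multi-class ReLU convolutional neural network (CNN) in which each filter keeps its $K$ largest weights. Their Theorem 4.4 states that, for $K$ in a certain window, the network generalizes in polynomial time even at low signal-to-noise ratio (SNR). Their time bound decreases with $K$ and does not involve the initialization scale. The argument is that the first gradient step selects the signal coordinate, which then stays selected.

That argument compares the entries of the first gradient with one another. Pruning, however, compares weights, and their conditions allow a step much smaller than the initial weights. In that case the first mask is essentially random and typically misses the signal. This raises the following question:

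*If TopK pruning removes the signal at the start of training, does the signal return, and how long does that take?*

We answer it for small steps, polynomial sparsity, and subpolynomial sample size and width (Condition 4.1). Our contributions are as follows.

- **An exponential lower bound.** When $\kappa\to\infty$, no mask changes for $T_0e^{(1-o(1))\kappa}$ steps. The training loss tends to zero while the test accuracy is exactly $1/\mathcal T$ (Theorem 4.2). This gives a counterexample to Theorem 4.4 of Ren et al. as stated (Corollary 4.5).
- **A matching upper bound.** For a polynomial range of signal strengths and $\mathrm{ReLU}'(0)>0$, every class recovers its signal, with the same leading constant in the exponent (Theorem 4.3). The signal enters when surviving noise weights pass through zero. With $\mathrm{ReLU}'(0)=0$ it never enters (Proposition 4.4).
- **The good values of $K$ need not form a window.** On one learning problem, $K\approx d^{0.6}$ and $K=d$ succeed in polynomial time, while $K\approx d^{0.9}$ needs $\exp(d^{0.2-o(1)})$ steps (Corollary 4.6).

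**Notation.** Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Positive constants $c,C$ may depend on the fixed parameters $\mathcal T,\nu,\theta,s$ introduced below. We write $x\asymp y$ for $cy\le x\le Cy$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over times, filters and samples.

## 2. Related Work

**Sparse Training and Dynamic Pruning.** A gradient step followed by TopK pruning is iterative hard thresholding (Blumensath & Davies, 2009), which has more fixed points at smaller step sizes (Beck & Eldar, 2013). Deep Rewiring (Bellec et al., 2018) deletes a weight when it changes sign, and RigL (Evci et al., 2020) regrows weights with large gradients. The recovery mechanism that we analyze resembles a combination of these two rules. Zhou et al. (2019) and Gadhikar & Burkholz (2024) emphasize the role of signs in sparse training. He et al. (2022) observe non-monotone dependence on sparsity experimentally.

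**Theoretical Interpretation of Neural Networks.** The signal-noise framework comes from Cao et al. (2022) and was extended to ReLU by Kou et al. (2023). Our Lemma B.1 adapts the loss-balancing argument of Chatterji & Long (2021) and Kou et al. The observation that a sparse random mask misses the signal is due to Yang et al. (2025), whose masks never change. Bertoin et al. (2021) show that $\mathrm{ReLU}'(0)$ generically has no effect on dense training in exact arithmetic. Pruning creates exact zeros, and this independence then fails.

**Delayed Generalization.** Generalization long after fitting is called grokking (Power et al., 2022). It has been proved for large initialization with weight decay (Lyu et al., 2024) and for XOR cluster data (Xu et al., 2024). The nearest analogue of our exponential scale is in Moroshko et al. (2020): diagonal linear networks with large initialization leave the kernel regime only at exponentially small loss. In our setting the initial pre-activations tend to zero, there is no weight decay, and the mask causes the delay.

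## 3. Problem Setup

We use the data and architecture of Ren et al. (2026), with a fixed number $\mathcal T\ge2$ of classes.

**Definition 3.1.** A sample from $\mathcal D$ has a uniform label $y\in[\mathcal T]$ and two patches $\mathbf x_1,\mathbf x_2\in\mathbb R^d$ in random order. One patch is $\mu\mathbf e_y$, where $\mu>0$. The other is an independent vector $\boldsymbol\xi$ whose first $\mathcal T$ entries vanish and whose remaining entries are independent $\mathcal N(0,\sigma_p^2)$.

We call $1,\dots,\mathcal T$ the *signal coordinates* and the others the *noise coordinates*. We set $\mathrm{SNR}=\mu/(\sigma_p\sqrt d)$.

**Network architecture and loss function.** With $\sigma(z)=\max\{z,0\}$, the score of class $j$ is

$$F_j(\mathbf W,\mathbf x)=\frac1m\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{j,r},\mathbf x_1\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x_2\rangle)\big].$$

Let $p_j$ denote the softmax probabilities. The training loss $L_S$ averages $-\log p_y$ over $n$ independent samples, and the test loss $L_{\mathcal D}$ is its expectation under $\mathcal D$. Gradients use a fixed value $\sigma'(0)=s\in[0,1]$. Ren et al. take $s=1$.

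**Training algorithm and TopK pruning.** Let $H_K$ keep the $K$ entries of largest magnitude in each filter and zero the rest, breaking ties arbitrarily. Draw $\mathbf W^{\rm init}$ with independent $\mathcal N(0,\sigma_0^2)$ entries, and set

$$\mathbf W^{(0)}=H_K(\mathbf W^{\rm init}),\qquad \mathbf W^{(t+1)}=H_K\big(\mathbf W^{(t)}-\eta\nabla L_S(\mathbf W^{(t)})\big).$$

The gradient is not masked. The analysis of Ren et al. first prunes after one dense step. Lemma E.1 transfers our results to that variant for polynomially small $\eta$.

## 4. Main Results

*Condition* 4.1. For a fixed $\nu\in(0,1/2)$:

1. $\log^2d\le n,m\le d^{o(1)}$ and $d^\nu\le K\le d^{1-\nu}$.
2. $0<\sigma_0\le n^{-1}\min\{\mu^{-1},(\sigma_p\sqrt d)^{-1}\}$.
3. $0<\eta\le m\sigma_0/\max\{\mu,\sigma_p\sqrt K\}$.

Item 2 is weaker than the initialization condition of Ren et al. Item 3 ensures that one step changes no weight by more than $\sigma_0$. Define

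$$T_0=\frac{nm}{\eta\sigma_p^2K},\qquad \kappa=\sigma_0\sigma_pK\sqrt{\frac{\mathcal T\log(d/K)}{2n\log K}}.$$

Our first theorem shows that the network can memorize for a very long time without learning anything about the labels of new samples.

**Theorem 4.2.** *Fix $\theta\in(0,1)$ and $s\in[0,1]$. Suppose Condition 4.1 holds and $\kappa\to\infty$. With high probability, for every $t\le T_0e^{(1-\theta)\kappa}$:*

1. *Every filter has its initial support, which contains no signal coordinate.*
2. *The training loss satisfies $L_S(\mathbf W^{(t)})\le C/(1+t/T_0)$.*
3. *The test accuracy equals $1/\mathcal T$, and $L_{\mathcal D}(\mathbf W^{(t)})\ge\log\mathcal T$.*

The next theorem shows that this period ends and that its exponent cannot be improved. It also covers bounded $\kappa$.

**Theorem 4.3.** *Fix $\theta\in(0,1)$ and $s\in(0,1]$. Suppose Condition 4.1 holds and*

$$d^\nu\sqrt K\le\mu/\sigma_p\le d^{-\nu}K.$$

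*With high probability, for every $\epsilon\in[e^{-d^\nu},1/2]$ there is a time $t\le CT_0e^{(1+\theta)\kappa}/\epsilon$ at which:*

1. *The training loss satisfies $L_S(\mathbf W^{(t)})\le\epsilon$.*
2. *The test loss satisfies $L_{\mathcal D}(\mathbf W^{(t)})\le\epsilon$.*

Fix $\epsilon\in(0,1/2]$, and let $T_\epsilon$ be the first time that $L_{\mathcal D}\le\epsilon$. When both theorems apply,

$$\frac{\log(T_\epsilon/T_0)}{\kappa}\longrightarrow1\quad\text{in probability}.$$

In the setting of Theorem 4.3, the delay $T_\epsilon/T_0$ is therefore polynomial in $d$ exactly when $K=O(\sqrt n\log d/(\sigma_0\sigma_p))$.

The assumptions on $s$ and $\eta$ both matter.

**Proposition 4.4.** *Under items 1 and 2 of Condition 4.1, the following hold with high probability.*

1. *If $s=0$, the test accuracy is $1/\mathcal T$ at all times, for every $\eta$.*
2. *If $s=1$, $\mu\ge\sigma_p\sqrt K$ and $\eta\ge Cm\sigma_0\sqrt{\log d}/\mu$, then after one step the support of every filter contains the signal coordinate of its class.*

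Thus, for $s=1$ and $\mu\ge\sigma_p\sqrt K$, our step-size condition for a frozen mask is tight up to a factor $O(\sqrt{\log d})$.

We now compare with Theorem 4.4 of Ren et al. For fixed $\mathcal T$, it assumes $d=\widetilde\Omega(n^2)$, $d\ge\sigma_p^{-2}$, $\eta=O(m/\mu^2)$, $\mathrm{SNR}=O(1/n)$, and

$$\sigma_0\le\widetilde O(n^{-2})\min\Big\{\frac1\mu,\frac1{\sigma_p\sqrt d}\Big\},\qquad \Theta(d)e^{-\mu/(2\sigma_p^2)}+\widetilde O(\sqrt d)\le K\le\Theta\Big(\frac{\mu^2\sqrt n}{\sigma_p^2}\Big),$$

where tildes hide logarithmic factors. It asserts training loss at most $\epsilon$ and test loss at most $O(\epsilon)+e^{-n^2}$ within $\widetilde O(m/(\eta\mu^2)+T_0/\epsilon)$ steps.

In both examples below, $s=\sigma_p=1$ and $n=m=\lceil\log^2d\rceil$.

**Corollary 4.5.** *Let $\mu=d^{0.45}$, $\sigma_0=d^{-0.6}$, $K=\lceil d^{0.8}\rceil$ and $d^{-20}\le\eta\le d^{-1.05}$. The hypotheses just listed hold, and the asserted time is polynomial in $d$. Nevertheless, $T_\epsilon=\exp(d^{0.2-o(1)})$ with high probability. For $\eta=d^{-20}$, this remains true if the first pruning follows one dense step.*

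**Corollary 4.6.** *Let $\mu=d^{0.55}$, $\sigma_0=d^{-0.7}$ and $\eta=d^{-2}$. With high probability, $T_\epsilon\le d^2$ both for $K=\lceil d^{0.6}\rceil$ and for $K=d$, whereas $T_\epsilon=\exp(d^{0.2-o(1)})$ for $K=\lceil d^{0.9}\rceil$.*

## 5. Overview of Proof Technique

This section explains the exponent and the two main arguments. The appendices contain the full proofs. Here we take $\sigma_p=1$.

### 5.1. Key Technique 1: Decoupling One Weight from the Trajectory

Most surviving initial weights have magnitude about $\sigma_0\sqrt{2\log(d/K)}$. A pruned weight can grow by at most $\sigma_0$ before it is pruned again. The mask therefore changes only when a surviving weight comes close to zero.

While the mask is fixed, the training margins grow like $\log(t/T_0)$. Each filter achieves this by adding a combination of training noise vectors, whose coefficient vector $a$ satisfies

$$\|a\|\approx\frac{\sqrt{2n/\mathcal T}}{K}\log(t/T_0).$$

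A larger $K$ spreads the memorization over more weights, so each weight moves less. If $a$ were independent of the noise, the largest displacement among the $K$ weights would be about $\|a\|\sqrt{2\log K}$. Equating this with the initial magnitude gives $\log(t/T_0)=\kappa$.

The difficulty is that $a$ depends on the noise through exponentially many nonsmooth updates. We use the fact that the fixed-mask trajectory is determined by Gram matrices and initial pre-activations. A density comparison shows that these statistics are almost independent of any single coordinate of the data, even when masks overlap (Lemma C.1).

### 5.2. Key Technique 2: Zero Crossings Make Room for the Signal

Until a class has recovered its signal, the update of its signal coordinate exceeds the update of every noise coordinate. A noise weight that passes through zero falls below the signal weight at that step, and it cannot overtake the signal weight during this period. After $\mathcal T$ such events in one filter, the signal survives pruning and accumulates (Lemma D.2).

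Different classes can recover at very different times, so we must also control masks that have already begun to change. Lemma D.1 shows that only a polynomially small fraction of each mask changes before the last class recovers.

## 6. Conclusion and Future Work

In the regime of Theorems 4.2 and 4.3, TopK training repairs a bad initial mask after a delay of $e^{(1+o(1))\kappa}$ times the fitting time. Keeping more weights can make this repair much slower. Our results concern full-batch training with small steps, pruning after every step, and a noiseless signal patch. Longer pruning periods, stochastic gradients and widths of order $d/K$ remain open.

## A. Update Rule and Preliminary Lemmas

The rescaling $(\mathbf x,\mathbf W,\eta)\mapsto(\mathbf x/\sigma_p,\sigma_p\mathbf W,\sigma_p^2\eta)$ preserves the outputs, the masks, Condition 4.1, $T_0$ and $\kappa$. We therefore assume $\sigma_p=1$. Put

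$$\Lambda=\log d,\quad h=\frac\eta{nm},\quad\lambda=hK=\frac1{T_0},\quad V=\sigma_0\sqrt{2\log(d/K)},\quad R=\frac V{\sqrt{2\log K}},\quad A^*=\frac{C_*\sigma_0}{\sqrt n}.$$

The constant $C_*$ is chosen after Lemma B.1. Condition 4.1 gives

$$R\asymp\sigma_0,\qquad\kappa=KR\sqrt{\frac{\mathcal T}{2n}}\asymp KA^*,\qquad nh\max\{\mu,\sqrt K\}\le\sigma_0,\qquad\sigma_0\sqrt K\,d^{o(1)}=o(\min\{1,\kappa\}).\tag{1}$$

In particular, $\lambda\le\sigma_0\sqrt K=o(1)$ and $h=o(A^*)$.

A filter $f=(j,r)$ has *class* $j$, weights $w_f^t$ and initial support $M_f$. For a noise coordinate $k$, let $\zeta_k=(\xi_{1k},\dots,\xi_{nk})\in\mathbb R^n$. Define

$$z_{f,i}^t=\langle w_f^t,\boldsymbol\xi_i\rangle,\qquad\rho_i^t=1-p_{y_i}^t(\mathbf x_i),\qquad\bar\rho^t=\max_i\rho_i^t,\qquad A^t=h\sum_{u<t}\bar\rho^u,$$

$$b_{f,i}^t=h\big(\mathbb 1[y_i=j]-p_j^t(\mathbf x_i)\big)\sigma'(z_{f,i}^t),\qquad a_f^t=\sum_{u<t}b_f^u.$$

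Here $\mathbf x_i$ is the $i$-th training input. We have $|b_{f,i}^t|\le h\rho_i^t$, so $\|a_f^t\|\le\sqrt nA^t$. The entry $b_{f,i}^t$ is nonnegative if $y_i=j$ and nonpositive otherwise.

Step $t$ forms $\hat w_f^t=w_f^t+\Delta_f^t$ and prunes it. On a noise coordinate $k$ and on coordinate $j$, the updates are

$$\Delta_{f,k}^t=\langle b_f^t,\zeta_k\rangle,\qquad\Delta_{f,j}^t=\mu h\,\sigma'(w_{f,j}^t)\sum_{y_i=j}\rho_i^t.\tag{2}$$

On any other signal coordinate $\tau$, the update is $-\mu h\,\sigma'(w_{f,\tau}^t)\sum_{y_i=\tau}p_j^t(\mathbf x_i)$. All signal updates have magnitude at most $\mu nh\bar\rho^t$.

**Lemma A.1.** *With high probability, the following hold for all filters $f$ and samples $i$.*

1. *All $|\xi_{ik}|\le3\sqrt\Lambda$, and each class has $(1+o(1))n/\mathcal T$ samples.*
2. *$M_f$ contains no signal coordinate, and at least $K/2+1$ of its elements belong to no other mask. On $M_f$ we have $(1-o(1))V\le|w_{f,k}^0|\le3\sigma_0\sqrt\Lambda$. On the subset $M_f'$ with the $\lfloor K/2\rfloor$ smallest magnitudes, $|w_{f,k}^0|\le(1+o(1))V$.*
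3. *The matrix $G_f=\sum_{k\in M_f}\zeta_k\zeta_k^\top$ satisfies $\|G_f-KI\|\le C\sqrt{nK}$. Also $|z_{f,i}^0|\le C\sigma_0\Lambda\sqrt K$, and for each $f$ only $o(n)$ samples have $|z_{f,i}^0|\le\sigma_0\Lambda^{1/4}\sqrt K$.*
4. *For each $f$, a fraction $1/2+o(1)$ of the samples of its class have $z_{f,i}^0>0$. For each $i$, the same holds for a fraction $1/2+o(1)$ of the filters of class $y_i$.*
5. *Let $\Phi$ be the standard normal distribution function. For $U\in\{M_f,M_f'\}$, all $a\ne0$ and all $x$,*

$$\tfrac12|U|\Phi(-x)-Cn\Lambda\le\#\{k\in U:\operatorname{sgn}(w_{f,k}^0)\langle a,\zeta_k\rangle\le-x\|a\|\}\le2|U|\Phi(-x)+Cn\Lambda.$$

*Proof of Lemma A.1.* Item 1 follows from Gaussian tails and Hoeffding's inequality.

The masks are independent uniform $K$-subsets of $[d]$. A union bound and Markov's inequality show that the first sentence of item 2 fails with probability $O(m^2K/d)=o(1)$. The magnitude bounds follow from Gaussian tails and Chernoff bounds on the number of entries above a given level.

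Given the initialization, $G_f$ is a Wishart matrix, and the $z_{f,i}^0$ are independent over $i$, centered Gaussian, with variance $\asymp\sigma_0^2K\Lambda$. The standard singular value bound for Gaussian matrices, Gaussian tails and Hoeffding's inequality give item 3. Item 4 follows from symmetry and Hoeffding's inequality, conditioning on the filter for its first assertion and on the data for its second. The union bounds are valid because $n,m\ge\Lambda^2$.

For item 5 we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Section 5.1). For $N$ independent points in $\mathbb R^n$ with law $P$ and empirical law $P_N$, with probability at least $1-d^{-1}$ every halfspace $H$ satisfies

$$|P_N(H)-P(H)|\le2\sqrt{\max\{P(H),P_N(H)\}\,\frac{(n+1)\log(2N+1)+\log(8d)}N}.$$

Apply this to the standard Gaussian vectors $\operatorname{sgn}(w_{f,k}^0)\zeta_k$, $k\in U$. □

From now on we work on this event, except in the probability calculation of Lemma C.1. We record three consequences.

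**Size of noise weights.** For every noise coordinate $k$,

$$|\Delta_{f,k}^t|\le3\sqrt\Lambda\,nh\bar\rho^t,\qquad|w_{f,k}^t|\le3\sqrt\Lambda(\sigma_0+nA^t).\tag{3}$$

**Protected entries.** By (1), every entry of $\Delta_f^t$ has magnitude at most $\sigma_0$. Entries of $\hat w_f^t$ with magnitude greater than $\sigma_0$ must therefore lie in the support of $w_f^t$. There are at most $K$ of them, so none is pruned.

**Checkpoints.** The $p$-th *checkpoint* is the first time that $A^t\ge p\sigma_0/(n\Lambda)$, for integers $0\le p\le A^*n\Lambda/\sigma_0$. There are $d^{o(1)}$ checkpoints. Whenever $A^t\le A^*$, some checkpoint $u\le t$ satisfies $A^t-A^u\le\sigma_0/(n\Lambda)$, and then

$$|\langle a_f^t-a_f^u,\zeta_k\rangle|\le3\sigma_0/\sqrt\Lambda=o(V).\tag{4}$$

## B. Noise Memorization

Besides the TopK process, we consider the *frozen process*, in which filter $f$ is updated only on $M_f$. We use the same notation for both.

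In either process, a filter of class $j$ has a nonnegative weight on coordinate $j$ and nonpositive weights on the other signal coordinates. Call class $j$ *awake* at time $t$ if one of its filters has $w_{f,j}^t>\sigma_0$, and *dormant* otherwise. In the frozen process every class is always dormant. Define

$$\gamma_j^t=\frac\mu m\sum_{f\text{ of class }j}w_{f,j}^t\mathbb 1[w_{f,j}^t>\sigma_0],\qquad N_{l,i}^t=\frac1m\sum_{f\text{ of class }l}\sigma(z_{f,i}^t),$$

$$q_i^t=\gamma_{y_i}^t+N_{y_i,i}^t-\log\sum_{l\ne y_i}e^{N_{l,i}^t},\qquad q_*^t=\min_iq_i^t.$$

Since large entries are protected, $\gamma_j^t$ is nondecreasing and an awake class stays awake. If class $y_i$ is awake at time $t$, then (2) gives

$$\gamma_{y_i}^{t+1}-\gamma_{y_i}^t\ge\frac{\mu^2h}m\rho_i^t.\tag{5}$$

The signal patch contributes between $\gamma_{y_i}^t$ and $\gamma_{y_i}^t+1$ to the correct score, because $\mu\sigma_0\le1$. It contributes nothing to the other scores. Consequently

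$$L_S(\mathbf W^{(t)})\le e^{-q_*^t},\qquad\text{and}\qquad\frac{e^{-q_i^t}}{e(1+\mathcal T)}\le\rho_i^t\le e^{-q_i^t}\quad\text{if }q_i^t\ge-\log\mathcal T.\tag{6}$$

Call step $t$ *regular* if, for all $f$ and $i$,

$$|z_{f,i}^{t+1}-z_{f,i}^t-Kb_{f,i}^t|\le\delta\lambda\bar\rho^t,\qquad\text{where }\delta=1/\Lambda.\tag{7}$$

In the frozen process $z_f^{t+1}-z_f^t=G_fb_f^t$, so every step is regular by Lemma A.1(3).

**Lemma B.1.** *Consider the frozen process, or the TopK process with $\mu^2\ge mK$. Suppose all steps before $t$ are regular. Then:*

1. *$q_*^t\ge\max\{-\log\mathcal T,\ \log(1+\lambda t)-C\}$.*
2. *If class $y_i$ is dormant at time $t$, then $q_i^t=\log(1+\lambda t)+O(1)$ and $\rho_i^t\ge c\bar\rho^t$.*
3. *If the class of $f$ is dormant at time $t$, then $\|a_f^t\|\ge c\sqrt nA^t$, and $K(A^t-A^u)\asymp\log\frac{1+\lambda t}{1+\lambda u}$ for all $u\le t$.*
4. *If $A^t\le A^*$, then $N_{l,i}^t=o(\kappa)$ for all $l\ne y_i$.*

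*The constants in items 1–3 do not depend on $C_*$.*

*Proof of Lemma B.1.* We prove three statements by induction on time, with a constant $D$ chosen below:

- (a) $q_*\ge-\log\mathcal T$.
- (b) $q_i\le q_*+D+1$ for every sample of a dormant class.
- (c) If $f$ and $i$ have the same dormant class and $z_{f,i}^0>0$, then $z_{f,i}>0$.

They hold initially, since $q_i^0=-\log(\mathcal T-1)+o(1)$. Suppose they hold at time $u<t$.

By (7), each $N_{l,i}$ with $l\ne y_i$ increases by at most $\delta\lambda\bar\rho^u$. Each activation of class $y_i$ decreases by at most the same amount. If class $y_i$ is dormant, (c) and Lemma A.1(4) show that at least a quarter of these activations increase by at least $\lambda\rho_i^u-\delta\lambda\bar\rho^u$. If it is awake, (5) increases $\gamma_{y_i}$ by at least $\lambda\rho_i^u$. In both cases,

$$q_i^{u+1}-q_i^u\ge\lambda\big(\tfrac14\rho_i^u-2\delta\bar\rho^u\big).\tag{8}$$

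If $q_i^u\le q_*^u+1$, then (6) bounds the right side below by $c_0\lambda e^{-q_*^u}$, for a constant $c_0>0$. Every other sample has $q_i^{u+1}\ge q_*^u+1-o(1)$. Since $\lambda=o(1)$, we obtain

$$q_*^{u+1}\ge q_*^u+c_0\lambda e^{-q_*^u}.\tag{9}$$

This preserves (a).

If class $y_i$ is still dormant at time $u+1$, then (6) and (7) also give

$$q_i^{u+1}-q_i^u\le2\lambda\big(e^{-q_i^u}+\delta e^{-q_*^u}\big).\tag{10}$$

Take $D=\log(4/c_0)$. When $q_i^u-q_*^u\ge D$, inequalities (9) and (10) show that this gap does not increase. Otherwise it increases by at most $o(1)$. This preserves (b). By (b) and (6), $\rho_i^u\ge c\bar\rho^u$. Each pre-activation in (c) therefore increases by at least $\lambda(\rho_i^u-\delta\bar\rho^u)>0$, which completes the induction.

By (9), $e^{q_*}$ increases by at least $c_0\lambda$ per step. By (10) and (b), $e^{q_i}$ increases by at most $C\lambda$ per step while class $y_i$ is dormant. This proves items 1 and 2.

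While some class is dormant, it follows that $\bar\rho^u\asymp(1+\lambda u)^{-1}$, and summing gives the second part of item 3. By (c) and Lemma A.1(4), at least $cn$ entries of $a_f^t$ are at least $cA^t$, which gives the first part.

Finally, (7) gives $N_{l,i}^t\le\max_f|z_{f,i}^0|+\delta KA^t$ for $l\ne y_i$. Item 4 follows from (1). □

We now fix $C_*$ large enough that, in the setting of item 3,

$$\|a_f^t\|\le2R\quad\text{or}\quad\log(1+\lambda t)\le\kappa\qquad\Longrightarrow\qquad A^t\le A^*/4.\tag{11}$$

The next lemma supplies the exact constant in the exponent.

**Lemma B.2.** *Under the hypotheses of Lemma B.1, suppose class $j$ is dormant at time $t$ and $A^t\le A^*$. Suppose also that every filter $f$ of class $j$ satisfies*

$$\|z_f^u-z_f^0-G_fa_f^u\|_\infty\le\sigma_0\sqrt K\qquad\text{for all }u\le t.\tag{12}$$

*Then each such filter satisfies*

$$\|a_f^t\|=\frac R\kappa\big(\log(1+\lambda t)+O(1)\big)+o(R).$$

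*Proof of Lemma B.2.* Let $e_{f,i}=\max_{u\le t}|z_{f,i}^u-z_{f,i}^0-Ka_{f,i}^u|$. By (12) and the triangle inequality,

$$\|e_f\|\le\|G_f-KI\|\sum_{u<t}\|b_f^u\|+\sigma_0\sqrt{nK}\le C\sigma_0\sqrt{nK}.$$

Thus only $O(n/\sqrt\Lambda)$ samples have $e_{f,i}>\sigma_0\Lambda^{1/4}\sqrt K$. Call a pair $(f,i)$ *stable* if $|z_{f,i}^0|>e_{f,i}$. By Lemma A.1(3), each $f$ is in only $o(n)$ unstable pairs. Also, by (1), every pair satisfies

$$|z_{f,i}^0|+e_{f,i}+\lambda\le\sigma_0\sqrt K\,d^{o(1)}=o(\kappa).\tag{13}$$

Suppose first that $y_i\ne j$. The coefficient $a_{f,i}$ is nonincreasing and changes only when $z_{f,i}\ge0$. Hence $K|a_{f,i}^t|\le|z_{f,i}^0|+e_{f,i}+\lambda$. By (13), these entries of $a_f^t$ have total Euclidean norm $o(R)$.

Now let $y_i=j$, and put $A_i=h\sum_{u<t}\rho_i^u$, so that $0\le a_{f,i}^t\le A_i\le A^*$. For a stable pair, induction on time shows that $z_{f,i}$ keeps its initial sign. Therefore $a_{f,i}^t=A_i\mathbb 1[z_{f,i}^0>0]$.

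By Markov's inequality, all but $o(n)$ samples of class $j$ are stable with all but $o(m)$ filters of that class. For each such sample, (13) and Lemma A.1(4) give $N_{j,i}^t=KA_i/2+o(\kappa)$. Items 2 and 4 of Lemma B.1 then yield

$$A_i=\frac2K\big(\log(1+\lambda t)+O(1)+o(\kappa)\big).$$

So $(1+o(1))n/(2\mathcal T)$ entries of $a_f^t$ have this value. The other entries of class $j$ vanish, apart from $o(n)$ entries of size at most $A^*$, which have total norm $o(R)$. The claim follows because $\frac2K\sqrt{n/(2\mathcal T)}=R/\kappa$. □

## C. The Lower Bound

The following lemma uses the comparison between spherical and Gaussian marginals familiar from Diaconis & Freedman (1987). We include the calculation.

**Lemma C.1.** *Fix the labels and an initialization satisfying Lemma A.1(2). Let $Y=(z_f^0,G_f)_f$, and let $a(Y)\in\mathbb R^n$ be measurable. For every noise coordinate $k$ and every $x>0$,*

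$$\mathbb P\big(|\langle a(Y),\zeta_k\rangle|>x\|a(Y)\|\big)\le4e^{-x^2/2}+d^{-2}.$$

*Proof of Lemma C.1.* Let $\mathcal F=\{f:k\in M_f\}$. For $f\in\mathcal F$, let $B_f$ consist of $k$ and the elements of $M_f$ that belong to no other mask. Let $v_f$ be the restriction of $w_f^0$ to $B_f$, normalized to unit length. Define

$$\beta_f=\sum_{l\in B_f}v_{f,l}\zeta_l,\qquad Q_f=\sum_{l\in B_f}\zeta_l\zeta_l^\top-\beta_f\beta_f^\top.$$

Let $X$ collect the columns $\zeta_l$ with $l\ne k$ that lie outside all the sets $B_f$. Then $Y$ is a function of $X$ and the pairs $(\beta_f,Q_f)$. These pairs are conditionally independent given $\zeta_k$, and $X$ is independent of $\zeta_k$ and the pairs jointly.

Fix $f\in\mathcal F$. Put $p=|B_f|-1\ge K/2$ and $\alpha=v_{f,k}$, so that $|\alpha|\le C/\sqrt K$. Completing $v_f$ to an orthonormal basis shows that $Q_f=ZZ^\top$, where $Z$ is an $n\times p$ standard Gaussian matrix independent of $\beta_f\sim\mathcal N(0,I)$. By the right rotational invariance of $Z$, the conditional law of $\zeta_k$ given $(\beta_f,Q_f)$ is that of

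$$\alpha\beta_f+\Sigma_f^{1/2}\omega,\qquad\Sigma_f=(1-\alpha^2)Q_f/p.$$

Here $\omega$ consists of the first $n$ coordinates of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^p$. Its density is

$$\frac{\Gamma(p/2)}{(\pi p)^{n/2}\Gamma((p-n)/2)}\Big(1-\frac{\|\omega\|^2}p\Big)_+^{(p-n-2)/2}\le(2\pi)^{-n/2}\exp\Big(-\frac{p-n-2}{2p}\|\omega\|^2\Big),$$

where we used $\Gamma(p/2)/\Gamma((p-n)/2)\le(p/2)^{n/2}$. Write $\pi_f$ for the conditional density of $\zeta_k$ and $\phi$ for the standard Gaussian density. Then

$$\log\frac{\pi_f(\zeta_k)}{\phi(\zeta_k)}\le-\frac12\log\det\Sigma_f+\frac12\|\zeta_k\|^2-\frac{p-n-2}{2p}\big\|\Sigma_f^{-1/2}(\zeta_k-\alpha\beta_f)\big\|^2.$$

Let $\mathcal G$ be the event that $\|\zeta_k\|\le2\sqrt n$, $\|\beta_f\|\le2\sqrt n$ and $\|\Sigma_f-I\|\le C\sqrt{n/K}$ for all $f\in\mathcal F$. Its complement has probability at most $Cme^{-cn}\le d^{-2}$. On $\mathcal G$, the last display is at most $Cn^{3/2}/\sqrt K$. Hence

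$$\prod_{f\in\mathcal F}\frac{\pi_f(\zeta_k)}{\phi(\zeta_k)}\le\exp\big(Cmn^{3/2}/\sqrt K\big)\le2.$$

By Bayes' rule and conditional independence, this product is the density of the joint law of $\zeta_k$, $X$ and the pairs with respect to the product of their marginal laws. Under that product law, $a(Y)$ is independent of $\zeta_k$, so the event in the lemma has probability at most $2e^{-x^2/2}$. Changing measure on $\mathcal G$ and adding $\mathbb P(\mathcal G^c)$ finishes the proof. □

*Proof of Theorem 4.2.* Run the frozen process up to time $T_0e^{(1-\theta)\kappa}$. By (11), $A^t\le A^*$ throughout. The left side of (12) is zero, so Lemma B.2 and $\kappa\to\infty$ give

$$\|a_f^t\|\le(1-\theta+o(1))R.$$

In this process $z_f^t=z_f^0+G_fa_f^t$, and $b_f^t$ is determined by the pre-activations and labels. Thus the checkpoints, and the vectors $a_f$ at them, are functions of $Y$. Set the vector to zero if a checkpoint does not exist.

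Apply Lemma C.1 with $x=(1+\theta/2)\sqrt{2\log K}$ to every filter, every checkpoint and every $k\in M_f$. The total failure probability is at most

$$Kd^{o(1)}\big(4K^{-(1+\theta/2)^2}+d^{-2}\big)=o(1).$$

Using (4), we obtain at all the times considered

$$|\langle a_f^t,\zeta_k\rangle|\le\big((1+\theta/2)(1-\theta)+o(1)\big)V\le(1-\theta/2)V.$$

Every weight on $M_f$ therefore has magnitude at least $(\theta/2-o(1))V>\sigma_0$. These $K$ entries are protected, so by induction the TopK process coincides with the frozen process. This proves item 1. Item 2 follows from (6) and Lemma B.1(1).

All signal weights are zero, so the output on a fresh sample is independent of its uniform label. The accuracy is therefore $1/\mathcal T$. Jensen's inequality gives $-\mathcal T^{-1}\sum_j\log p_j\ge\log\mathcal T$, which proves item 3. □

## D. Signal Recovery: A Two-Stage Analysis

Throughout this section we consider the TopK process under the hypotheses of Theorem 4.3. In particular, $\mu^2\ge mK$.

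### D.1. First Stage

**Lemma D.1.** *Every step satisfies $|z_{f,i}^{t+1}-z_{f,i}^t|\le Cn\Lambda\lambda\bar\rho^t$. If $A^{t+1}\le A^*$, then step $t$ is regular.*

*Proof of Lemma D.1.* Fix $f$. Let $\mathcal I$ be the set of $k\in M_f$ with $|\langle a_f^u,\zeta_k\rangle|\le V/2$ for all $u\le t+1$, and let $J=K-|\mathcal I|$. The coordinates in $\mathcal I$ are protected through time $t+1$. By (3), their contribution to $z_{f,i}^{t+1}-z_{f,i}^t$ differs from $(G_fb_f^t)_i$ by at most $9J\Lambda nh\bar\rho^t$.

Each of $w_f^t$ and $w_f^{t+1}$ has at most $J$ nonzero entries outside $\mathcal I$. A noise coordinate in the new support changes by $\Delta_{f,k}^t$. One that leaves the support changes by at most $|\Delta_{f,k}^t|+|\hat w_{f,k}^t|$.

If a departing coordinate has $\hat w_{f,k}^t\ne0$, the new support has size $K$. At least as many coordinates then enter as leave, and every departing entry of $\hat w_f^t$ is no larger in magnitude than every entering one. There are two cases:

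- If a noise coordinate enters, all departing entries have magnitude at most $3\sqrt\Lambda\,nh\bar\rho^t$.
- Otherwise at most $\mathcal T$ coordinates leave, each with magnitude at most $\mu nh\bar\rho^t$.

Multiplying by $|\xi_{ik}|\le3\sqrt\Lambda$ and using Lemma A.1(3), we obtain

$$|z_{f,i}^{t+1}-z_{f,i}^t-Kb_{f,i}^t|\le Cn\Lambda(\sqrt K+J+\mu)h\bar\rho^t.\tag{14}$$

The first claim follows from $J,\mu\le K$.

Suppose now that $A^{t+1}\le A^*$. By (4), each $k\in M_f\setminus\mathcal I$ has $|\langle a_f^u,\zeta_k\rangle|\ge V/3$ at some checkpoint $u\le t+1$, where $\|a_f^u\|\le C_*\sigma_0$. Applying Lemma A.1(5) to $\pm a_f^u$ gives

$$J\le d^{o(1)}\Big(K\Phi\Big(-\frac V{3C_*\sigma_0}\Big)+n\Lambda\Big)\le Kd^{-c}.$$

Since $\mu\le Kd^{-\nu}$, inequality (14) implies (7). □

**Lemma D.2.** *Every class $j$ first becomes awake at a finite time $t_j$, and*

$$A^{t_j}\le A^*,\qquad\log(1+\lambda t_j)\le(1+\theta)\kappa+O(1).$$

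*Proof of Lemma D.2.* Suppose class $j$ is dormant at time $t$ and $A^t\le A^*$. We show that

$$A^t\le A^*/2,\qquad\log(1+\lambda t)\le(1+\theta)\kappa+O(1).\tag{15}$$

Each step increases $A^t$ by at most $h=o(A^*)$, so the lemma follows from (15) by induction.

By Lemma D.1, Lemma B.1 applies up to time $t$. For every filter $f$ of class $j$, every noise coordinate $k$ and every $u\le t$, equations (2) and (3) give

$$\Delta_{f,j}^u\ge c\mu nh\bar\rho^u>|\Delta_{f,k}^u|.\tag{16}$$

This is where we use $s>0$.

Call a noise coordinate $k$ *dominated* in $f$ at step $u$ if $|\hat w_{f,k}^u|<\hat w_{f,j}^u$. In that case $|w_{f,k}^{u+1}|\le w_{f,j}^{u+1}$, because pruning coordinate $j$ would force $k$ to be pruned as well. By (16), a dominated coordinate stays dominated through step $t$.

Conversely, suppose $k$ is not dominated at step $u$. Then $|\hat w_{f,k}|\ge\hat w_{f,j}>|\Delta_{f,k}|$ at every step up to $u$. At each of these steps, $w_{f,k}$ is nonzero and has the same sign as $\hat w_{f,k}$. Hence

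$$k\in M_f,\qquad w_{f,k}^u=w_{f,k}^0+\langle a_f^u,\zeta_k\rangle,\qquad w_{f,k}^uw_{f,k}^0>0.\tag{17}$$

Call a step *early* if every filter $f$ of class $j$ has fewer than $\mathcal T$ dominated coordinates in $M_f$. Step $0$ is early, and the early steps form an initial segment of $\{0,\dots,t\}$. Let $u$ be the last one.

*The time up to $u$.* Suppose $\|a_f^u\|>(1+\theta/2)R$ for a filter of class $j$. For $k\in M_f'$, we then have

$$\frac{|w_{f,k}^0|}{\|a_f^u\|}\le\frac{1+o(1)}{1+\theta/2}\sqrt{2\log K}.$$

By Lemma A.1(5), at least $K^c$ of these coordinates satisfy $\operatorname{sgn}(w_{f,k}^0)\langle a_f^u,\zeta_k\rangle\le-|w_{f,k}^0|$. By (17) they are all dominated, which contradicts the choice of $u$. Therefore $\|a_f^u\|\le(1+\theta/2)R$, and (11) gives $A^u\le A^*/4$.

At any early step, (17) holds for more than $K-\mathcal T$ coordinates. So $w_f$ differs in at most $2\mathcal T$ noise coordinates from the vector supported on $M_f$ with entries $w_{f,k}^0+\langle a_f,\zeta_k\rangle$. In both vectors the noise entries have magnitude at most $3\sqrt\Lambda(\sigma_0+nA^*)=\sigma_0d^{o(1)}$. This verifies (12) up to time $u$. Lemma B.2 now gives

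$$\log(1+\lambda u)\le(1+\theta/2+o(1))\kappa+O(1).$$

*The time after $u$.* If $u=t$, we are done. Otherwise, some filter $f$ of class $j$ has at most $K-\mathcal T$ undominated noise coordinates at all steps $u+1,\dots,t$. Counting the other $\mathcal T-1$ signal coordinates, at most $K-1$ other entries are as large as $\hat w_{f,j}$ in magnitude. Coordinate $j$ therefore survives each of these steps. Since the class is dormant at time $t$, (16) yields

$$\sigma_0\ge w_{f,j}^t\ge c\mu n(A^t-A^{u+1}).$$

Thus $A^t-A^u\le h+C\sigma_0/(\mu n)=o(A^*)$. Lemma B.1(3) gives $\log\frac{1+\lambda t}{1+\lambda u}=o(\kappa)$, and (15) follows. □

### D.2. Second Stage and Population Loss

*Proof of Theorem 4.3.* Let $t_+=\max_jt_j$. By Lemmas D.1 and D.2, $A^{t_+}\le A^*$ and all steps before $t_+$ are regular. Put

$$\lambda_1=\frac{\mu^2h}m,\qquad\chi=\frac{mn\Lambda K}{\mu^2}\le d^{-2\nu+o(1)},\qquad Q=(1+2\theta)\kappa+\log(1/\epsilon)+C_1,$$

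where $C_1\ge1$ is a large constant. We have $\lambda\le\lambda_1\le\mu\sigma_0/(nm)=o(1)$.

*Training loss.* For $u\ge t_+$, every class is awake. Inequality (5) and the first part of Lemma D.1 give

$$q_i^{u+1}-q_i^u\ge\lambda_1(\rho_i^u-C\chi\bar\rho^u).$$

This implies (8) with $\lambda_1$ in place of $\lambda$. Since $q_*^{t_+}\ge-\log\mathcal T$, the derivation of (9) applies inductively and gives

$$q_*^{u+1}\ge q_*^u+c_0\lambda_1e^{-q_*^u}.$$

Let $t\ge t_+$ be the first time with $q_*^t\ge Q$. Then $L_S(\mathbf W^{(t)})\le\epsilon$ by (6), and

$$t\le t_++1+CT_0e^Q\le CT_0e^{(1+2\theta)\kappa}/\epsilon.$$

Summing the recursion over $t_+\le u\le t-2$ and using $\bar\rho^u\le e^{-q_*^u}$ also gives

$$A^t-A^{t_+}\le h+CmQ/\mu^2.\tag{18}$$

*The signal is large.* Fix a class $j$ and a sample $i$ of that class. At time $t_j-1$, Lemma B.1(2), Lemma B.1(4) and Lemma D.2 give

$$N_{j,i}^{t_j-1}\le(1+\theta+o(1))\kappa+O(1).$$

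The next step adds $o(1)$. From $t_j$ to $t_+$, inequalities (7) and (5) bound the increase by

$$\lambda\sum_{t_j\le u<t_+}\rho_i^u+\delta KA^*\le\chi\gamma_j^t+o(\kappa).$$

From $t_+$ to $t$, Lemma D.1 and (18) bound the increase by $C\chi Q+o(1)$. Therefore

$$Q\le q_i^t\le\gamma_j^t+N_{j,i}^t\le(1+\chi)\gamma_j^t+(1+\theta+o(1))\kappa+C\chi Q+O(1).$$

Since $\chi\log(1/\epsilon)=o(1)$, a sufficiently large $C_1$ gives $\gamma_j^t\ge\log(3\mathcal T/\epsilon)$ for every $j$.

*The noise is small.* Our assumptions imply $\kappa=O(\sqrt K)$ and $d^\nu\le\sqrt K$, so $Q=O(\sqrt K)$. By (1), (3) and (18), the noise part of every filter has norm at most

$$3\sqrt{K\Lambda}(\sigma_0+nA^t)\le C\sigma_0\sqrt{nK\Lambda}+C\chi=o(1).$$

For a fresh noise vector $\boldsymbol\xi$ and any class $l$, Jensen's inequality then gives

$$\mathbb E\exp\Big(\frac1m\sum_{f\text{ of class }l}\sigma(\langle w_f^t,\boldsymbol\xi\rangle)\Big)\le\max_f\mathbb E\,e^{|\langle w_f^t,\boldsymbol\xi\rangle|}\le3.$$

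The correct score is at least $\gamma_y^t$, and the signal patch contributes nothing to incorrect scores. Hence

$$L_{\mathcal D}(\mathbf W^{(t)})\le\mathbb E\sum_{l\ne y}e^{F_l-F_y}\le3\mathcal Te^{-\min_j\gamma_j^t}\le\epsilon.\tag{19}$$

Replacing $\theta$ by $\theta/2$ completes the proof. □

## E. Proofs of the Remaining Results

*Proof of Proposition 4.4.* Lemma A.1 does not involve $\eta$, and it shows that all signal weights start at zero. If $s=0$, their updates vanish at every step. The output is then always independent of the label, which proves item 1.

For item 2, every $\rho_i^0$ is at least $1/3$, so $\hat w_{f,j}^0\ge c\mu nh$ for a filter of class $j$. Under the stated assumptions this exceeds $3\sqrt\Lambda(\sigma_0+nh)$, which bounds all noise entries of $\hat w_f^0$. Since $K\ge\mathcal T$, coordinate $j$ is kept. □

**Lemma E.1.** *Suppose $\sigma_p=1$, $n,m\le d^{o(1)}$, $\mu,\sigma_0\in[d^{-1},d]$ and $\eta\le d^{-20}$. Replacing $\mathbf W^{\rm init}$ by $\mathbf W^{\rm init}-\eta\nabla L_S(\mathbf W^{\rm init})$ changes its joint law with the training set by $o(1)$ in total variation.*

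*Proof of Lemma E.1.* With high probability all training patches are nonzero and have norm at most $d$. Fix such data. Let $\Omega$ be the set of $\mathbf W$ with $\|\mathbf W\|_F<\sigma_0d$ for which every filter is at distance more than $\sigma_0/d$ from every hyperplane orthogonal to a training patch. Its Gaussian measure is $1-o(1)$.

These hyperplanes divide parameter space into open convex cells. On each cell $L_S$ is smooth, with gradient norm $O(d)$ and Hessian norm $O(d^2)$. The map $\Psi(\mathbf W)=\mathbf W-\eta\nabla L_S(\mathbf W)$ is therefore injective on each cell. It moves points by $O(d^{-19})$, so points of $\Omega$ stay in their cells. Thus $\Psi$ is injective on $\Omega$.

The parameter space has dimension at most $d^2$, so the Jacobian determinant of $\Psi$ is $1+o(1)$. On $\Omega$, the Gaussian densities at $\mathbf W$ and $\Psi(\mathbf W)$ also have ratio $1+o(1)$. The change of variables formula proves the claim. □

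*Proof of Corollary 4.5.* We have $\mathrm{SNR}=d^{-0.05}=o(1/n)$, $\sigma_0\sqrt d=d^{-0.1}$ and $\eta\mu^2=o(1)$. The window of Ren et al. runs from $d^{0.5+o(1)}$ to $d^{0.9+o(1)}$, so all their hypotheses hold. Our Theorems 4.2 and 4.3 apply with $\nu=0.04$. Here $T_0=d^{O(1)}$ and $\kappa=d^{0.2-o(1)}$, which gives the stated value of $T_\epsilon$.

For $\eta=d^{-20}$, Lemma E.1 couples the two versions of the algorithm with high probability, up to a time shift of one step. The additional dense iterate $\mathbf W^{\rm init}$ has test loss $\log\mathcal T+o(1)$. □

*Proof of Corollary 4.6.* Both sparse choices satisfy the hypotheses of Theorem 4.3 with $\nu=0.04$. For $K=\lceil d^{0.6}\rceil$, we have $\kappa=o(1)$ and $T_0=d^{1.4+o(1)}$. For $K=\lceil d^{0.9}\rceil$, we have $\kappa=d^{0.2-o(1)}$, and Theorem 4.2 applies as well.

Now let $K=d$, and put $g_j^t=m^{-1}\sum_{f\text{ of class }j}\sigma(\mu w_{f,j}^t)$. With high probability, the classes have $(1+o(1))n/\mathcal T$ samples, all $\|\boldsymbol\xi_i\|^2\le2d$, and all initial pre-activations and filter norms are $o(1)$. Also, at least $m/4$ filters of each class $j$ start with $w_{f,j}^0>0$. The signal contributions to incorrect scores never increase, so they remain $o(1)$.

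As long as all $|z_{f,i}^t|\le1$, we have $\rho_i^t\asymp e^{-g_{y_i}^t}$, and hence $g_j^{t+1}-g_j^t\asymp\mu^2nh\,e^{-g_j^t}$. Since $\mu^2nh=o(1)$, it follows that

$$e^{g_j^t}\asymp1+\mu^2nht,\qquad nA^t\le C\mu^{-2}\log(1+\mu^2nht).$$

For $t\le d^2$, the noise part of each filter has thus moved by at most $\sqrt{2d}\,nA^t=o(d^{-1/2})$. By induction, $|z_{f,i}^t|\le1$ throughout this period, and the noise parts keep norm $o(1)$. At $t=d^2$, the calculation in (19) gives $L_{\mathcal D}\le C/(\mu^2nhd^2)=o(1)$. □
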